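\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Exact Convergence Threshold and Iteration Complexity of Traub's Method for New Generalized Absolute Value Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kumar and Dhar proved that the generalized Traub's method for $Ax-|Bx|=d$ converges linearly when $\|A^{-1}\|\|B\|<1/4$. We show that it reaches the exact solution in finitely many iterations when $\|BA^{-1}\|\le 1/3$, and that $1/3$ is optimal. We also study the worst-case number of iterations under the bound $\|BA^{-1}\|\le s$. This number is exactly $n+1$ for $0<s\le 0.295$ and is exponential in $n$ for $s=1/3$. For $s=(1-\delta)/3$, with $\delta$ small and $n$ large, it is $n\delta^{-1}\exp(-\Theta(\sqrt{\ln(1/\delta)}))$.
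\end{abstract}

\section{Introduction}
This paper concerns the new generalized absolute value equation (NGAVE)
\begin{equation}\label{ngave}
Ax-|Bx|=d,
\end{equation}
with data $A,B\in\mathbb R^{n\times n}$ and $d\in\mathbb R^n$. The choice $B=I$ gives the absolute value equation (AVE)
\begin{equation}\label{ave}
Ax-|x|=d.
\end{equation}

Wu \cite{Wu} introduced the NGAVE and studied its unique solvability. For the AVE, Mangasarian \cite{Man} proved convergence of the generalized Newton method (GNM) when $\|A^{-1}\|<1/4$. Griewank et al.\ \cite{GBRS} and Bello Cruz et al.\ \cite{BFP} obtained the condition $\|A^{-1}\|<1/3$, and Guo \cite{Guo} obtained $\rho(|A^{-1}|)<1/3$. Under $\|A^{-1}\|_\infty<1/2$, the GNM needs at most $n+1$ iterations \cite{GBRS,RR}. Recently, Chen and Xia \cite{CX} proved a bound linear in $n$ for a method that changes one sign at a time, again under a maximum-norm condition.

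Haghani \cite{Hag} applied Traub's two-step scheme \cite{Traub} to the AVE and proved linear convergence. Kumar and Dhar \cite{KD} extended the scheme to the NGAVE as the generalized Traub's method (GTM). Their Theorems 4 and 5 give global linear convergence if
\begin{equation}\label{old}
\max_D\|(A-DB)^{-1}\|\|B\|<\tfrac13
\qquad\text{or}\qquad
\|A^{-1}\|\|B\|<\tfrac14,
\end{equation}
where $D$ ranges over the diagonal matrices with diagonal entries in $\{0,1,-1\}$.

We replace \eqref{old} by the weaker conditions
\[
\max_D\|B(A-DB)^{-1}\|\le\tfrac12
\qquad\text{or}\qquad
\|BA^{-1}\|\le\tfrac13,
\]
and prove that neither constant can be increased. We then count iterations throughout this range. For $0<s<1$, let $T(n,s)$ be the supremum of the number of GTM iterations needed to reach the exact solution, over all starting points and all equations \eqref{ngave} with $\|BA^{-1}\|\le s$ in the Euclidean norm. We prove that
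\[
T(n,s)=
\begin{cases}
n+1, & 0<s\le (1+2^{5/4})^{-1}\approx0.296,\\[1mm]
\dfrac n\delta\, e^{-\Theta(\sqrt{\ln(1/\delta)})}, & s=(1-\delta)/3,\ \delta\text{ small},\ n\text{ large},\\[2mm]
2^{\Theta(n)}, & s=1/3,\\[1mm]
\infty, & s>1/3,
\end{cases}
\]
and that $T(n,s)=\Theta(n)$ for each fixed $s<1/3$. All the lower bounds already hold for the AVE \eqref{ave}.

The passage from $1/4$ to the strict bound $1/3$ rests on an observation known for the GNM: the Lipschitz constant of $|\cdot|$ is $1$, whereas \cite{Man,KD} use $2$ (see \cite[Remark 1]{Guo}). Our contributions are the endpoint, the optimality of the constants, and above all the iteration counts.

Section 2 fixes the notation and collects auxiliary results. Section 3 proves the convergence threshold, followed by the upper and lower bounds on $T(n,s)$. Section 4 gives examples, and Section 5 concludes. Table~\ref{tab} compares the results with earlier work.

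\begin{table}[htbp]
\centering\small
\caption{Global convergence results for the GNM and the GTM}\label{tab}
\begin{tabular}{p{3.6cm}p{2.4cm}p{3.1cm}p{4.3cm}}
\hline
Work & Method & Condition & Result\\
\hline
Mangasarian \cite{Man} & GNM, AVE & $\|A^{-1}\|<1/4$ & Linear convergence\\
Griewank et al.\ \cite{GBRS} & GNM, AVE & $\|A^{-1}\|<1/3$ & Finite termination\\
Radons and Rump \cite{RR} & GNM, AVE & $\|A^{-1}\|_\infty<1/2$ & At most $n+1$ iterations\\
Kumar and Dhar \cite{KD} & GTM, NGAVE & $\|A^{-1}\|\|B\|<1/4$ & Linear convergence\\
\textbf{This paper} & GTM, NGAVE & $\|BA^{-1}\|\le1/3$ & Finite termination, optimal constant, upper and lower iteration bounds\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
The following notation is used.
\begin{itemize}
\item Absolute values and inequalities of vectors and matrices are entrywise, and $\rho(\cdot)$ is the spectral radius.
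\item Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. A norm is \emph{monotone} if $|x|\le|y|$ implies $\|x\|\le\|y\|$.
\item $\mathcal D$ is the set of diagonal matrices with diagonal entries in $\{0,1,-1\}$, and $D(x)=\operatorname{diag}(\operatorname{sign}(x))$, with $\operatorname{sign}(0)=0$.
\item $R_D(w)=\frac12(|w|-Dw)$ for $D\in\mathcal D$. Thus $|R_D(w)-R_D(w')|\le|w-w'|$.
\item $S=BA^{-1}$ and $\mu=\max_{D\in\mathcal D}\|B(A-DB)^{-1}\|$. A hypothesis on $S$ or $\mu$ includes the existence of the inverses involved.
\end{itemize}
Since $A-DB=(I-DS)A$, the Neumann series gives, in every monotone norm,
\begin{equation}\label{mu}
\|S\|\le s<1\quad\Longrightarrow\quad \mu\le\frac{s}{1-s}.
\end{equation}

\begin{theorem}[Perron--Frobenius; see \cite{Varga}]\label{PF}
A nonnegative square matrix $M$ has a nonnegative eigenvector for the eigenvalue $\rho(M)$. This eigenvector is positive if $M$ is irreducible. Moreover, $|X|\le M$ implies $\rho(X)\le\rho(M)$.
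\end{theorem}

\begin{theorem}[{see \cite[Theorem 1]{KD}}]\label{solv}
If $\rho(|BA^{-1}|)<1$, then \eqref{ngave} has exactly one solution for each $d$.
\end{theorem}

Counting Newton steps through geometrically decreasing subset sums is an idea of Goemans and Radzik \cite{Rad}. We need only the following elementary form of it.

\begin{lemma}\label{subset}
For any $w_1,\dots,w_n\ge0$, the positive subset sums of these numbers are covered by at most $n$ intervals of the form $(\sigma/2,\sigma]$.
\end{lemma}
\begin{proof}
Assume $w_1\le\dots\le w_n$ and put $\sigma_i=w_1+\dots+w_i$, $\sigma_0=0$. A subset sum $t$ with $\sigma_{i-1}<t\le\sigma_i$ uses an index at least $i$. Hence $t\ge w_i$ and $2t>\sigma_{i-1}+w_i=\sigma_i$.
\end{proof}

\section{Main Results}
The GTM of \cite{KD} is
\begin{equation}\label{gtm}
\boxed{\begin{aligned}
y_k&=(A-D(Bx_k)B)^{-1}d,\\
x_{k+1}&=y_k-(A-D(Bx_k)B)^{-1}\left(Ay_k-|By_k|-d\right).
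\end{aligned}}
\end{equation}
All iteration counts refer to exact arithmetic.

\subsection{The Convergence Threshold}
Let $x^*$ solve \eqref{ngave} and put $z=Bx^*$. At iteration $k$, write $D=D(Bx_k)$ and
\[
u_k=R_D(z),\quad p=B(y_k-x^*),\quad h=R_D(z+p)-R_D(z),\quad q=B(x_{k+1}-x^*).
\]
The set of \emph{wrong signs} is
\[
W_k=\{i: z_i\ne0,\ D_{ii}\ne\operatorname{sign}(z_i)\}.
\]
Let $\bar u_k$ agree with $|z|$ on $W_k$ and vanish elsewhere.

\begin{lemma}\label{error}
Suppose that $A$ and $A-DB$ are invertible. Then
\begin{equation}\label{err}
(A-DB)(y_k-x^*)=-2u_k,\qquad (A-DB)(x_{k+1}-x^*)=2h,
\end{equation}
and consequently
\begin{equation}\label{dyn}
p=S\phi,\quad \phi:=Dp-2u_k,\qquad\quad q=S\psi,\quad\psi:=Dq+2h.
\end{equation}
Moreover, $|h|\le|p|$ and $0\le u_k\le\bar u_k\le|B(x_k-x^*)|$. For $i\in W_k$ we have $0<(u_k)_i<|B(x_k-x^*)|_i$.
\end{lemma}
\begin{proof}
The vectors $(A-DB)y_k$, $(A-DB)x^*$ and $(A-DB)x_{k+1}$ equal $d$, $d+2R_D(z)$ and $d+2R_D(By_k)$, respectively. Subtraction gives \eqref{err}. Thus $\phi=A(y_k-x^*)$ and $\psi=A(x_{k+1}-x^*)$, which gives \eqref{dyn}. The bound on $h$ is the Lipschitz property of $R_D$.

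Outside $W_k$, both $u_k$ and $\bar u_k$ vanish. Let $i\in W_k$. If $D_{ii}=0$, then $(u_k)_i=|z_i|/2$ and $|B(x_k-x^*)|_i=|z_i|$. Otherwise $(Bx_k)_i$ and $z_i$ have opposite signs, so $(u_k)_i=|z_i|<|B(x_k-x^*)|_i$.
\end{proof}

In particular, $W_k=\emptyset$ implies $x_j=x^*$ for all $j>k$.

\begin{theorem}\label{conv}
Suppose that $\mu\le1/2$ in some monotone norm; this holds if $\|BA^{-1}\|\le1/3$ in that norm. Then \eqref{ngave} has a unique solution $x^*$, and the following hold for every $x_0$.
\begin{enumerate}
\item[(i)] $\|B(x_{k+1}-x^*)\|\le4\mu^2\|B(x_k-x^*)\|$ for all $k$.
\item[(ii)] The GTM reaches $x^*$ in at most $3^n$ iterations.
\item[(iii)] If the norm is Euclidean and $0<\mu<1/2$, it reaches $x^*$ in at most
\[
1+n\left\lceil\frac{\ln2}{4\ln(1/(2\mu))}\right\rceil
\]
iterations. This bound is $n+1$ when $\mu\le2^{-5/4}$, and in particular under \eqref{old}.
\end{enumerate}
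\end{theorem}
\begin{proof}
The sufficient condition follows from \eqref{mu}. Taking $D=0$ shows that $\|S\|\le\mu<1$. With $w=Ax$, equation \eqref{ngave} becomes $w=|Sw|+d$, which has a unique solution by the contraction principle.

Lemma~\ref{error} gives $\|p\|\le2\mu\|u_k\|$ and $\|q\|\le2\mu\|p\|$. Hence
\begin{equation}\label{contr}
\|q\|\le4\mu^2\|u_k\|,
\end{equation}
and (i) follows.

By the last assertion of Lemma~\ref{error}, $u_{k+1}\le\gamma_k|q|$ for some $0\le\gamma_k<1$. Therefore $\|u_{k+1}\|<\|u_k\|$ whenever $u_k\ne0$. The vector $R_D(z)$ takes at most $3^n-1$ nonzero values as $D$ ranges over $\mathcal D$. So $u_k=0$ for some $k\le3^n-1$, which proves (ii).

For (iii), put
\begin{equation}\label{energy}
E_k=\|\bar u_k\|^2=\sum_{i\in W_k}z_i^2 .
\end{equation}
Lemma~\ref{error} and \eqref{contr} give $E_{k+1}\le(2\mu)^4E_k$. If $m$ is the ceiling in the statement, then $E_{k+m}\le E_k/2$. Thus no interval $(\sigma/2,\sigma]$ contains two of the numbers $E_0,E_m,\dots,E_{nm}$. Lemma~\ref{subset} forces $E_{nm}=0$.
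\end{proof}

Call the GTM \emph{globally convergent for $(A,B)$} if, for every $d$, equation \eqref{ngave} has a unique solution and \eqref{gtm} is well defined and converges to it from every $x_0$. The next theorem characterizes this property for a class that includes all pairs with $BA^{-1}\ge0$.

\begin{theorem}\label{iff}
If $\rho(|S|)\le1/3$, then the GTM is globally convergent for $(A,B)$ and terminates finitely. If each row of $S$ is nonnegative or nonpositive, then $\rho(|S|)\le1/3$ is also necessary for global convergence.
\end{theorem}
\begin{proof}
Let $\rho(|S|)\le1/3$. Theorem~\ref{solv} gives unique solvability, and the method is well defined because $\rho(DS)<1$ for all $D\in\mathcal D$. Order the indices so that $S$ is block lower triangular, with diagonal blocks that are irreducible or of order one. By Theorem~\ref{PF}, each diagonal block has norm at most $1/3$ in a weighted maximum norm.

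Suppose that $u_k$ vanishes on the first $j\ge0$ blocks. By \eqref{dyn}, so do $p$, $h$ and $q$, and this remains true at all later iterations. The next block then obeys \eqref{dyn} with $S$ replaced by its diagonal block. On this block, in its weighted norm, $\|q\|\le\|h\|\le\|p\|\le\|u_k\|$. As in the proof of Theorem~\ref{conv}(ii), $u_k$ vanishes there after finitely many iterations. Induction on $j$ proves finite termination.

Conversely, let the rows of $S$ have constant sign and let $\rho=\rho(|S|)>1/3$. Choose $0\ne w\ge0$ with $|S|w=\rho w$ and put $\xi=A^{-1}w$. Then $|B\xi|=\rho w$. For $d=-(1+\rho)w$, the vector $x^*=-\xi$ is a solution. Take $x_0=\xi$ and $D=D(B\xi)$, so that $(A-DB)\xi=(1-\rho)w$. If $A-DB$ is singular, the method is undefined. Otherwise $\rho\ne1$ and
\[
y_0=-\frac{1+\rho}{1-\rho}\,\xi .
\]
If $\rho>1$, then $y_0$ is a second solution. If $\rho<1$, then $h=2\rho^2w/(1-\rho)$, and \eqref{err} gives
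\begin{equation}\label{stall}
x_1=\left(\frac{4\rho^2}{(1-\rho)^2}-1\right)\xi .
\end{equation}
This is a positive multiple of $\xi$. Hence $D(Bx_1)=D$, and $x_k=x_1\ne x^*$ for all $k\ge1$.
\end{proof}

\begin{remark}\label{sharp}
For $A=I$ and $B=\rho I$ with $0<\rho<1$, we have $\|S\|=\rho$ and $\mu=\rho/(1-\rho)$. Thus the constants $1/2$ and $1/3$ in Theorem~\ref{conv} are optimal in every dimension, and $T(n,s)=\infty$ for $s>1/3$. Dividing the equation by $\rho$ turns this example into an AVE. Formula \eqref{stall} also holds for $\rho\le1/3$ and $x_0=t\xi$, $t>0$. Letting $t\to0$ shows that the factor $4\mu^2$ is optimal.
\end{remark}

\subsection{Upper Bound Near the Threshold}
For $s=(1-\delta)/3$, Theorem~\ref{conv}(iii) gives $T(n,s)=O(n/\delta)$. To improve this, we show that every change of sign uses up part of the decrease
\[
\Delta_k=E_k-E_{k+1},
\]
where $E_k$ is defined in \eqref{energy}. The estimate resembles the standard inequality for averaged nonexpansive maps.

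\begin{lemma}\label{variation}
If $\|S\|\le1/3$, then $\displaystyle\sum_{i\in W_k\triangle W_{k+1}}z_i^2\le7\Delta_k$.
\end{lemma}
\begin{proof}
Since $\|b+2a\|^2=3\|b\|^2+6\|a\|^2-2\|a-b\|^2$, the inequality $3\|b\|\le\|b+2a\|$ implies
\[
\|a-b\|^2\le3(\|a\|^2-\|b\|^2).
\]
By Lemma~\ref{error}, this applies to $(a,b)=(\bar u_k,|p|)$ and to $(a,b)=(|p|,|q|)$. Also, $0\le\bar u_{k+1}\le|q|$ gives $\||q|-\bar u_{k+1}\|^2\le\|q\|^2-\|\bar u_{k+1}\|^2$. The triangle and Cauchy--Schwarz inequalities now yield $\|\bar u_k-\bar u_{k+1}\|^2\le(3+3+1)\Delta_k$.
\end{proof}

\begin{theorem}\label{upper}
Let $0<\delta\le1/2$ and $r=\lfloor\sqrt{\log_2(1/\delta)}\rfloor$. Then
\[
T\Big(n,\frac{1-\delta}3\Big)\le1+\frac n\delta\left(8\Big(\frac{15}{16}\Big)^r+56\,r\,2^{-r}\right).
\]
\end{theorem}
\begin{proof}
By \eqref{mu}, $2\mu\le1-\delta$, so $\Delta_k\ge\delta E_k$. For $j\in\mathbb Z$, define the \emph{phase}
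\[
I_j=\{k:2^{j-1}<E_k\le2^j\}.
\]
Each phase is an interval of integers, and the number of iterations is at most $1+\sum_j|I_j|$. By Lemma~\ref{subset}, at most $2n$ phases are nonempty. On $I_j$ we have $\Delta_k\ge\delta2^{j-1}$ and $\sum_k\Delta_k\le2^j$. Hence $|I_j|\le2/\delta$.

Fix $j$. For $t>0$ put
\[
m(t)=\sum_{i:\,z_i^2\le14t}z_i^2,\qquad
\Phi(t)=t+\sum_{k\in I_j}\min(\Delta_k,t).
\]
We claim that
\begin{equation}\label{gain}
t'\ge\max(2t,m(t))\quad\Longrightarrow\quad\Phi(t)\le\tfrac{15}{16}\Phi(t').
\end{equation}
Let $E_k'$ be the part of $E_k$ contributed by indices with $z_i^2\le14t$. Then $0\le E'_k\le t'$. If $\Delta_k\le2t$, Lemma~\ref{variation} shows that only these indices can enter or leave $W_k$, so $E'_k-E'_{k+1}=\Delta_k$. At any other iteration, the same lemma gives $E'_{k+1}-E'_k\le7\min(\Delta_k,t')$. Summing over $I_j$, we obtain
\[
\sum_{k\in I_j,\ \Delta_k\le2t}\Delta_k\le t'+7X,
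\qquad\text{where}\quad X=\sum_{k\in I_j,\ \Delta_k>2t}\min(\Delta_k,t').
\]
The number $t'$ and every term of $X$ are at least $2t$. Therefore
\[
\Phi(t)\le\tfrac12t'+(t'+7X)+\tfrac12X\le\tfrac{15}2(t'+X),
\qquad
\Phi(t')-\Phi(t)\ge\tfrac12(t'+X).
\]
This proves \eqref{gain}.

Call $l\in\mathbb Z$ \emph{heavy} if $m(2^l)>2^{l+r}$. Each index $i$ contributes at most $28$ to $\sum_{l\in\mathbb Z}2^{-l}m(2^l)$, so at most $28n2^{-r}$ integers are heavy. Thus there are at most $28nr2^{-r}$ values of $j$ for which one of $j-r,j-2r,\dots,j-r^2$ is heavy. Their phases contain at most $56nr2^{-r}/\delta$ iterations in total.

For any other $j$, we apply \eqref{gain} $r$ times. Since $2^{-r^2}\ge\delta$,
\[
|I_j|\,\delta2^{j-1}\le\Phi(2^{j-r^2})\le(\tfrac{15}{16})^r\Phi(2^j)\le(\tfrac{15}{16})^r2^{j+1}.
\]
Summing over at most $2n$ phases completes the proof.
\end{proof}

\subsection{Lower Bounds}
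Let $\|S\|<1$ and $z>0$. Given a set $W$ of indices, let $D_{ii}=-1$ on $W$ and $D_{ii}=1$ elsewhere. Equations \eqref{dyn}, with $u_k=R_D(z)$ and $h=R_D(z+p)-R_D(z)$, determine $p,\phi,h,q,\psi$ uniquely. Explicitly,
\begin{equation}\label{h}
h_i=\max(p_i,-z_i)\quad(i\in W),\qquad h_i=\max(-z_i-p_i,0)\quad(i\notin W).
\end{equation}
If $z+q$ has no zero entry, we call $\{i:z_i+q_i<0\}$ the \emph{successor} of $W$. A \emph{run of length $\tau$} is a sequence $W_0,\dots,W_\tau$ in which $W_0$ contains all indices, $W_{k+1}$ is the successor of $W_k$, and $W_\tau$ is the first empty set.

A run in dimension $n$ with $\|S\|<s$ shows that $T(n,s)\ge\tau$. Indeed, the run persists under small perturbations of $S$, so we may assume $S$ invertible. It is then the sequence of wrong-sign sets of the GTM for
\[
A=S^{-1},\qquad B=I,\qquad d=Az-z,\qquad x_0=-z.
\]
Appending independent scalar equations extends the bound to all larger dimensions.

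We first show how to make several runs take place one after another.

\begin{lemma}\label{concat}
Suppose that $\|S\|<s<1$ and that $(S,z)$ has a run of length $\tau$ in dimension $n_0$, with vectors $\phi_k,\psi_k$. Suppose that a vector $\zeta$, a linear functional $\lambda$ and a number $\kappa>0$ satisfy
\begin{gather}
0<\zeta+S\zeta<-2\kappa S\zeta,\label{c1}\\
\lambda(\phi_k)>0,\qquad\kappa\lambda(\psi_k)\le\lambda(\phi_k)\qquad(0\le k<\tau).\label{c2}
\end{gather}
Then, for every $m\ge1$, there is a run of length $m\tau$ in dimension $mn_0$. Its matrix has norm less than $s$ and is block lower triangular, with all diagonal blocks equal to $S$. The blocks perform the given run in turn.
\end{lemma}
\begin{proof}
We use induction on $m$, and also maintain a vector satisfying \eqref{c1}. Let $S',z',\zeta'$ be the data for $m$ blocks. Put $w=\frac12(I+S')\zeta'$, so that $0<w<-\kappa S'\zeta'$. Regarding $\lambda$ as a row vector, define
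\[
S''=\begin{pmatrix}S&0\\ \epsilon(I+S')w\lambda&S'\end{pmatrix},\qquad
z''=\begin{pmatrix}(t/\epsilon)z\\ z'\end{pmatrix},\qquad
\zeta''=\begin{pmatrix}\zeta\\ \zeta'\end{pmatrix}.
\]
Fix $\epsilon>0$ so small that $\|S''\|<s$ and \eqref{c1} holds for $S'',\zeta''$.

For every $t>0$, the first block follows the given run, with all vectors multiplied by $t/\epsilon$. Suppose that $k<\tau$ and all the remaining signs are wrong. On the remaining coordinates, \eqref{dyn} gives $p'=t\lambda(\phi_k)w+O(1)$ as $t\to\infty$. This is positive for large $t$, so $h'=p'$ and
\[
q'=t\big(\lambda(\phi_k)S'\zeta'+\lambda(\psi_k)w\big)+O(1).
\]
The coefficient of $t$ is negative in every entry, by \eqref{c2}. Thus, for $t$ large enough, all these signs stay wrong through the first $\tau$ steps. After that, the vectors $\phi$ and $\psi$ vanish on the first block, and the remaining coordinates follow the run of $(S',z')$.
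\end{proof}

\begin{theorem}\label{linear}
For every $0<s\le1/3$ we have $T(n,s)\ge n+1$. Equality holds if $s\le(1+2^{5/4})^{-1}$.
\end{theorem}
\begin{proof}
Take the scalars $S=-\sigma$, with $0<\sigma<s$, and $z=1$. For $W=\{1\}$ we find
\[
p=\frac{2\sigma}{1-\sigma}\in(0,1),\qquad q=-p^2,\qquad\phi=-p-2,\qquad\psi=p^2+2p.
\]
This is a run of length one. Lemma~\ref{concat} applies with $\zeta=1$, $\kappa=1/\sigma$ and $\lambda(x)=-x$. It gives a run of length $n$ in dimension $n$ whose matrix is invertible. At the last step, the last entry of $q$ is nonzero, so $x_n\ne x^*$. The upper bound follows from \eqref{mu} and Theorem~\ref{conv}(iii).
\end{proof}

Near the threshold we make the GTM simulate a counter. Counters are a classical source of lower bounds for pivoting rules; see \cite{Murty} and \cite[Theorem 3.1]{CX}. Here the information is stored in cells of four coordinates. At norm $1/3$, a cell whose signs are all wrong is mapped exactly to zero, so a very small signal decides its next signs. A cell with exactly one wrong sign emits a large signal that resets the lower digits. Hadamard matrices keep the norm of these couplings small.

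Let $L\ge1$, and let $b$ be a power of two, possibly $1$. Let $H$ be the Sylvester--Hadamard matrix of order $b$; its entries are $\pm1$ and $\|H\|=\sqrt b$. Put $N=bL$ and $K=400\sqrt b$. We write vectors in $\mathbb R^{4N+1}$ as $\xi=(\xi_0,\xi_1,\dots,\xi_N)$, with a \emph{clock} $\xi_0\in\mathbb R$ and \emph{cells} $\xi_\alpha\in\mathbb R^4$. Greek indices range over the cells.

Cell $\alpha$ has \emph{level} $\ell(\alpha)=\lceil\alpha/b\rceil$ and scale $a_\alpha=K^{\ell(\alpha)}$. Let $\varepsilon_{\alpha\beta}$ be the entry of $H$ indexed by the positions of $\alpha$ and $\beta$ within their levels. Set
\begin{gather*}
v=(2,2,1,1)^T,\quad f=(1,-1,0,0)^T,\quad g=(0,0,1,-1)^T,\quad\omega(w)=v^Tw/10,\\
\Omega=\operatorname{diag}(1,a_1I_4,\dots,a_NI_4),\qquad\hat\xi=\Omega^{-1}\xi,\qquad z=(1,a_1v,\dots,a_Nv).
\end{gather*}
The vectors $v,f,g$ are mutually orthogonal, and $\omega(v)=1$. Define matrices $S_0$ and $G$ by
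\begin{align*}
(S_0\xi)_0&=19\sum_\beta g^T\hat\xi_\beta,&
(S_0\xi)_\alpha&=-\tfrac13\omega(\xi_\alpha)v+19a_\alpha\sum_{\ell(\beta)>\ell(\alpha)}\varepsilon_{\alpha\beta}(g^T\hat\xi_\beta)f,\\
(G\xi)_0&=0,&
(G\xi)_\alpha&=\omega(\xi_\alpha)g+\Lambda_\alpha(\xi)v,
\end{align*}
where
\[
\Lambda_\alpha(\xi)=N\omega(\xi_\alpha)-\sum_{\beta<\alpha}\omega(\xi_\beta)-(3N-\tfrac13)\xi_0+76N\sum_\beta g^T\xi_\beta .
\]
Finally, let
\begin{equation}\label{counter}
S=S_0+\eta P,\qquad P=\Omega^{-1}G\Omega^{-1},\qquad\eta=\epsilon_0N^{-5},
\end{equation}
where $\epsilon_0>0$ is a sufficiently small absolute constant. In the next two proofs, the constants in $O(\cdot)$ are independent of $b$, $L$ and $\epsilon_0$. The entries of $G$ are $O(N)$, so $\Gamma:=\|G\|=O(N^2)$.

\begin{lemma}\label{norm}
The matrix \eqref{counter} satisfies $\|S\|\le\frac13(1-2\eta K^{-2L})$. Moreover, $\|\Omega S_0\Omega^{-1}\|\le1/3$.
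\end{lemma}
\begin{proof}
Let $V$ consist of the vectors whose clock is zero and whose cells are multiples of $v$. Both $V$ and $V^\perp$ are invariant under $S_0$ and $\Omega$, and $S_0=-\frac13I$ on $V$.

On $V^\perp$, the block of $S_0$ from level $\ell+j$ to level $\ell$ is $19K^{-j}H\otimes fg^T$. Its norm is $38\sqrt bK^{-j}$. For fixed $j$, these blocks lie in distinct block rows and columns. The clock row has norm at most $19\sqrt{2b}/(K-1)$. Summing over $j$ and adding the clock row gives
\[
\|S_0|_{V^\perp}\|\le\frac{65\sqrt b}{K-1}<\frac16 .
\]
Conjugation by $\Omega$ multiplies each of these blocks, and each entry of the clock row, by a factor in $(0,1)$. The same estimate therefore proves the second assertion.

For $\xi\in V$ with $\xi_\alpha=t_\alpha v$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{pos}
\langle\xi,G\xi\rangle=10\Big((N+\tfrac12)\sum_\alpha t_\alpha^2-\tfrac12\big(\sum_\alpha t_\alpha\big)^2\Big)\ge\|\xi\|^2 .
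\end{equation}
In particular, $\Gamma\ge1$. Now write an arbitrary vector as $\xi=\xi_V+\xi_\perp$, and put $y=\|\hat\xi_V\|$ and $r=\|\xi_\perp\|$. Then $\|S_0\xi\|^2\le\frac19\|\xi\|^2-\frac1{12}r^2$ and $\|P\xi\|\le\Gamma(y+r)$. By \eqref{pos},
\[
\langle S_0\xi,P\xi\rangle=\langle\Omega^{-1}S_0\xi,G\hat\xi\rangle\le-\tfrac13y^2+\tfrac13\Gamma yr+\tfrac16\Gamma r(y+r).
\]
Consequently,
\[
\|S\xi\|^2\le\tfrac19\|\xi\|^2-\tfrac1{12}r^2-\tfrac23\eta y^2+\eta\Gamma(yr+r^2)+2\eta^2\Gamma^2(y^2+r^2).
\]
For small $\epsilon_0$ we have $\eta\Gamma^2\le1/100$. Using $\eta\Gamma yr\le r^2/24+6\eta^2\Gamma^2y^2$, we obtain
\[
\|S\xi\|^2\le\tfrac19\|\xi\|^2-\tfrac\eta2(y^2+r^2)\le\big(\tfrac19-\tfrac\eta2K^{-2L}\big)\|\xi\|^2 .
\]
This implies the first assertion.
\end{proof}

\begin{lemma}\label{run}
The pair $(S,z)$ constructed above has a run of length $2(b+1)^L-1$. It satisfies \eqref{c1} and \eqref{c2} for $\kappa=2$ and suitable $\zeta$ and $\lambda$.
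\end{lemma}
\begin{proof}
Call a cell \emph{on} if all its signs are wrong, \emph{off} if none is wrong, and \emph{firing} if only its fourth sign is wrong. We consider two types of sets $W$.
\begin{itemize}
\item Type I: the clock sign is wrong, and every cell is on or off.
\item Type II: the clock sign is right, one cell $\beta$ is firing, all cells $\alpha<\beta$ are off, and every cell $\alpha>\beta$ is on or off.
\end{itemize}
In type II, call the cells of level below $\ell(\beta)$ \emph{reset} cells. All other off cells, in either type, are \emph{idle}. We shall prove the following rules.
\begin{itemize}
\item From type I, the clock sign becomes right, and the on cell of least index, if there is one, becomes firing. Nothing else changes.
\item From type II, the clock sign becomes wrong, the firing cell becomes off, and the reset cells become on. Nothing else changes.
\end{itemize}

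\emph{Step 1: the unperturbed equations.} Let $p^0,\phi^0,h^0,q^0,\psi^0$ be the vectors obtained with $S_0$ in place of $S$. Substitution in \eqref{dyn} and \eqref{h} verifies the following values.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cccc}
&\hat p^0&\hat\phi^0&\hat q^0&\hat\psi^0\\ \hline
\text{clock, type I}&0&-2&0&0\\
\text{clock, type II}&40&40&-\frac{40}{19}&-\frac{40}{19}\\
\text{idle}&0&0&0&0\\
\text{on}&v&-3v&-v&3v\\
\text{firing}&\frac1{19}v&\frac1{19}(2,2,1,-39)^T&-\frac1{361}v&-\frac1{361}(2,2,1,-39)^T\\
\text{reset}&40\varepsilon f&40\varepsilon f&-\frac{19}5v-\frac{40}{19}\varepsilon f&\hat q^0+76e
\end{array}
\]
In the last row, $\varepsilon=\varepsilon_{\alpha\beta}$ and $\hat h^0=38e$, where $e$ is the second unit vector if $\varepsilon=1$ and the first if $\varepsilon=-1$. For the verification, note that $g^T\hat\phi^0$ and $g^T\hat\psi^0$ vanish on all cells except the firing one, where they equal $40/19$ and $-40/361$. Also, $\omega(\hat\phi^0)=-3/19$ on the firing cell, and $\omega(\hat\psi^0)=57/5$ on a reset cell.

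Every entry of $z+p^0$ has modulus at least $1$. Outside the on cells, every entry of $z+q^0$ has modulus at least $1$ and has the sign required by the rules. On the on cells, $z+q^0=0$.

\emph{Step 2: the perturbation.} Put $J=\frac12(D(z+p^0)-D)$. This diagonal matrix is the identity on the on cells and zero on the idle cells. Define $\dot p$ and $\dot q$ by
\begin{equation}\label{first}
\dot p=S_0D\dot p+P\phi^0,\qquad\dot q=S_0(D\dot q+2J\dot p)+P\psi^0 .
\end{equation}
We use the norm $\|\xi\|_*=\|\Omega\xi\|\ge\|\xi\|$. We have $\|S_0\|_*\le1/3$ by Lemma~\ref{norm}, and $\|P\|_*\le\Gamma$. Hence $\|S\|_*\le1/2$ for small $\epsilon_0$. The table gives $\|P\phi^0\|_*=\|G\hat\phi^0\|=O(N^3)$, and likewise for $\psi^0$. Thus $\|\dot p\|_*+\|\dot q\|_*=O(N^3)$.

The remainder $r_1=p-p^0-\eta\dot p$ satisfies
\[
r_1=SDr_1+\eta^2PD\dot p,
\]
so $\|r_1\|_*=O(\eta^2N^5)=O(\epsilon_0\eta)$. In particular, $\|p-p^0\|=O(\eta N^3)<1$. The vectors $z+p$ and $z+p^0$ therefore have the same signs, and $h-h^0=J(p-p^0)$. It follows that $r_2=q-q^0-\eta\dot q$ satisfies
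\[
r_2=S(Dr_2+2Jr_1)+\eta^2P(D\dot q+2J\dot p).
\]
Hence $\|r_2\|_*=O(\epsilon_0\eta)<\eta$ and $\|q-q^0\|=O(\eta N^3)<1$. This proves the rules outside the on cells. On an on cell $\alpha$, the signs of $z+q$ are those of $a_\alpha\dot q_\alpha$, provided that every entry of this vector has modulus at least $1$.

\emph{Step 3: the on cells.} For every cell $\gamma$, equations \eqref{first} give
\[
a_\gamma g^T\dot p_\gamma=2\omega(\hat\phi^0_\gamma),\qquad a_\gamma g^T\dot q_\gamma=2\omega(\hat\psi^0_\gamma).
\]
Thus $g^T(D\dot q+2J\dot p)_\gamma$ equals $-18/a_\gamma$ if $\gamma$ is on, and $0$ if $\gamma$ is idle.

Fix an on cell $\alpha$. Every cell of higher level is on or idle. For $X=a_\alpha\dot p_\alpha$ and $Y=a_\alpha\dot q_\alpha$, equations \eqref{first} read
\begin{align*}
X&=\big(\tfrac13\omega(X)+\Lambda_\alpha(\hat\phi^0)\big)v-3g+\chi'f,\\
Y&=\big(\tfrac13\omega(Y-2X)+\Lambda_\alpha(\hat\psi^0)\big)v+3g+\chi f,
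\end{align*}
where $\chi'$ and $\chi$ are scalars and
\[
|\chi|\le19\cdot18\sum_{\ell(\gamma)>\ell(\alpha)}\frac{a_\alpha^2}{a_\gamma^2}\le\frac{342\,b}{K^2-1}<1.
\]
Applying $\omega$ to both equations gives
\[
Y=\theta v+3g+\chi f,\qquad\theta=\tfrac32\Lambda_\alpha(\hat\psi^0-\hat\phi^0).
\]

In type I, let $m$ be the number of on cells with index below $\alpha$. Then
\[
\theta=\tfrac32\big(6N-6m-2(3N-\tfrac13)\big)=1-9m .
\]
If $m=0$, then $Y=(2+\chi,2-\chi,4,-2)^T$, and the cell becomes firing. If $m\ge1$, every entry of $Y$ is at most $-5$, and the cell stays on.

In type II, the table shows that $\omega(\hat\psi^0_\gamma-\hat\phi^0_\gamma)\ge0$ for every $\gamma$. Hence
\[
\tfrac23\theta\le6N+3N\cdot\tfrac{800}{19}-76N\cdot\tfrac{800}{361}<-36N .
\]
Again every entry of $Y$ is at most $-5$, and the cell stays on. Both rules are proved.

\emph{Step 4: counting.} Give a set of type I the value $\sum_{\alpha\text{ on}}(b+1)^{\ell(\alpha)-1}$. Suppose that its first on cell has level $\ell$. The next two steps lead, through type II, to another set of type I. They switch that cell off and switch all cells of lower level on. The value changes by
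\[
-(b+1)^{\ell-1}+b\sum_{i=1}^{\ell-1}(b+1)^{i-1}=-1 .
\]
The full set has type I and value $(b+1)^L-1$. The successor of the set with value $0$ is empty. The run therefore has length $2(b+1)^L-1$.

\emph{Step 5: conditions \eqref{c1} and \eqref{c2}.} Let $\lambda(\xi)=-\xi_0+20\sum_\gamma g^T\hat\xi_\gamma$. The pair $(\lambda(\phi^0),\lambda(\psi^0))$ equals $(2,0)$ in type I and $(40/19,-40/361)$ in type II. By Step 2, the perturbation changes these numbers by $O(\eta N^4)=O(\epsilon_0)$. So \eqref{c2} holds with $\kappa=2$.

Define $\zeta$ by $\zeta_0=2$, $\hat\zeta_1=3v-g/38$, and $\hat\zeta_\alpha=3v$ for $\alpha>1$. Then $S_0\zeta=-z$ and $z\le\zeta-z\le3z$. All entries of $z$ are at least $1$, and $\|\eta P\zeta\|=O(\eta N^3)=O(\epsilon_0)$. Hence $0<\zeta+S\zeta<-4S\zeta$, which is \eqref{c1}.
\end{proof}

We can now state the complexity at and near the threshold.

\begin{theorem}\label{main}
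\begin{enumerate}
\item[(i)] For every $n\ge1$, we have $2^{n/4}-1\le T(n,1/3)\le3^n$.
\item[(ii)] There are absolute constants $c,C,\delta_0>0$ such that
\[
\frac n\delta\,e^{-C\sqrt{\ln(1/\delta)}}\le T\Big(n,\frac{1-\delta}3\Big)\le\frac n\delta\,e^{-c\sqrt{\ln(1/\delta)}}
\]
whenever $0<\delta\le\delta_0$ and $n\ge e^{C\sqrt{\ln(1/\delta)}}$. The upper bound holds for all $n$.
\end{enumerate}
Both lower bounds remain true under the restriction $B=I$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorems~\ref{conv} and~\ref{upper}.

The lower bound in (i) is trivial for $n\le4$. Otherwise, use Lemmas~\ref{norm} and~\ref{run} with $b=1$ and $L=\lfloor(n-1)/4\rfloor$. The dimension is $4L+1\le n$, and the run has length $2^{L+1}-1\ge2^{n/4}-1$.

For (ii), take $b=2^L$. Then $N=L2^L$ and $K^2=160000\cdot2^L$. By Lemma~\ref{norm}, there is an absolute constant $C_1>0$ with
\[
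1-3\|S\|\ge2^{-L^2-C_1L}\qquad\text{for all }L\ge1.
\]
Put $r=\sqrt{\log_2(1/\delta)}$ and $L=\lfloor r-C_1\rfloor$, which is at least $1$ for small $\delta$. Then $L^2+C_1L<r^2$, so $\|S\|<(1-\delta)/3$. The length $\tau$ and the dimension $n_0$ of the run satisfy
\[
\tau\ge2^{L^2}\ge\delta^{-1}2^{-2(C_1+1)r},\qquad n_0=4L2^L+1\le2^{2r+3}.
\]
For $n\ge n_0$, Lemma~\ref{concat} gives
\[
T\Big(n,\frac{1-\delta}3\Big)\ge\Big\lfloor\frac n{n_0}\Big\rfloor\tau\ge\frac{n\tau}{2n_0}\ge\frac n\delta\,2^{-(2C_1+4)r-4}.
\]
This proves (ii) for a sufficiently large $C$.
\end{proof}

\section{Examples}
The following examples show what happens above the threshold. All values are exact.

\begin{example}
The equation $5x-|2x|=-7$ has the unique solution $x^*=-1$, and $|BA^{-1}|=2/5$. From any $x_0>0$, the GTM gives $y_k=-7/3$ and $x_{k+1}=7/9$ for every $k\ge0$. From the same point, the GNM gives $-7/3$ and then $-1$. Thus the second step of Traub's scheme can destroy convergence.
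\end{example}

\begin{example}
Starting from zero, as in the experiments of \cite{KD}, does not raise the threshold. Let $0<\epsilon<1/3<\sigma<1$, and take
\[
B=I,\qquad A^{-1}=\begin{pmatrix}\epsilon&0\\ \epsilon&\sigma\end{pmatrix},\qquad x^*=\begin{pmatrix}t\\-1\end{pmatrix},\qquad d=Ax^*-|x^*|,
\]
with $t>0$. For $x_0=0$, equations \eqref{dyn} give
\[
x_1=\big((1-\epsilon^2)t,\ \epsilon(\sigma-\epsilon)t+\sigma^2-1\big)^T.
\]
For large $t$ this vector is positive, and then
\[
x_k=\Big(t,\ \frac{4\sigma^2}{(1-\sigma)^2}-1\Big)^T\ne x^*\qquad(k\ge2).
\]
Here $\|A^{-1}\|$ can be made arbitrarily close to $1/3$.
\end{example}

\begin{example}
Consider $A=\operatorname{tridiag}(-1,4,-1)$ and $B=\operatorname{tridiag}(\frac14,\frac12,\frac14)$, the matrices of \cite[Example 3]{KD}. Here $S\ge0$. The matrices $A$ and $B$ have common eigenvectors, which gives
\[
\rho(S)=\frac{1+c_n}{8-4c_n}<\frac12,\qquad c_n=\cos\frac\pi{n+1}.
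\]
The equation is always uniquely solvable. However, $\rho(S)\le1/3$ holds exactly when $c_n\le5/7$. By Theorem~\ref{iff}, the GTM is globally convergent for this pair if and only if $n\le3$. The convergence observed in \cite{KD} for large $n$ therefore depends on the right-hand side and starting point used there.
\end{example}

\section{Conclusions}
The GTM terminates finitely under $\|BA^{-1}\|\le1/3$, and more generally under $\mu\le1/2$. Both constants are optimal, and for $BA^{-1}\ge0$ global convergence is equivalent to $\rho(BA^{-1})\le1/3$. Under the hypotheses of Kumar and Dhar, the method finds the exact solution within $n+1$ iterations, and this count is sharp. The worst-case count stays linear in $n$ for every fixed Euclidean norm bound below $1/3$ and is exponential at $1/3$. As the bound approaches $1/3$, Theorem~\ref{main} determines the growth of the linear coefficient up to the constant multiplying $\sqrt{\ln(1/\delta)}$ in the exponent.

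\end{document}
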